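# Totally Corrective Boosting that Reaches the Average Edge in an Optimal Number of Iterations

Claude

*Autonomous unpublished manuscript*

Boosting, Margins, Convergence, Bregman Divergences, Gaussian Smoothing

## Abstract

On $N$ examples, TotalBoost$_\nu$ needs at most $\lceil 2\ln N/\nu^2\rceil$ iterations to find a convex combination whose margin is within $\nu$ of the *smallest* edge it has seen. We strengthen the guarantee and lower the iteration bound. Our totally corrective algorithms come within $\nu$ of the *average* edge, for an arbitrary weak learner. For $N^{-1/2}\le\nu<1$ this takes at most
$$\frac{2\,(\ln(N\nu^2)+O(1))}{\nu^2(1-\nu^2)}$$
iterations, and for smaller $\nu$ it takes $O(\sqrt N/\nu)$ iterations.

Both bounds are optimal up to constant factors for $\nu\le1/2$. The leading constant 2 is optimal as $\nu\to0$ and $N\nu^2\to\infty$. Each update can be computed, with randomization, from polynomially many convex programs.

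## 1. Introduction

We study how often a weak learner must be called before the hypotheses it has returned have a convex combination of large margin. Our measure is the number of iterations, and we do not discuss generalization.

Warmuth, Liao and Rätsch (2006) introduced TotalBoost$_\nu$, which minimizes a relative entropy under constraints on the edges of all past hypotheses. Their main theorem says that it stops within $\lceil 2\ln N/\nu^2\rceil$ iterations. The margin is then at least the smallest observed edge minus $\nu$. The corrective algorithm AdaBoost$^*_\nu$ has the same bound (Rätsch & Warmuth, 2005). A single poor hypothesis spoils this guarantee. Hedge (Freund & Schapire, 1997) replaces the smallest edge by the average edge, again in $2\ln N/\nu^2$ iterations.

The order $\ln N/\nu^2$ is necessary when $\nu$ is above roughly $N^{-1/4}$ (Klein & Young, 1999). Grønlund, Larsen and Mathiasen (2019) showed that the optimal *size* of the final combination is $\Theta(\ln(N\nu^2)/\nu^2)$, down to $\nu$ of order $N^{-1/2}$. Their algorithm still makes order $\ln N/\nu^2$ calls, and prunes afterwards. For the smallest edge, the center of gravity method needs only $O(N\ln(1/\nu))$ calls (see Nemirovski & Yudin, 1983). This is fewer than our algorithms use when $\nu\ll1/(\sqrt N\ln N)$, but we show that such a rate is impossible for the average edge.

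The closest work is that of Bullins et al. (2026). The quantity we bound is their *max-regret*, specialized to the simplex. They bound max-regret in general geometries by sequential fat-shattering dimensions. Their estimates lose logarithmic factors, and their strategy takes exponential time. In view of their work we do not claim the exponents in our bounds as new. Our contribution is the exact order, the sharp leading constant, and a polynomial-time algorithm. Bounds without logarithms are known for the related Euclidean problem of online inverse optimization (Sakaue, 2026; Gupta et al., 2026). There the hidden target is at least as good as the query in every round, which is not assumed here.

Our algorithms keep the nested constraint sets of TotalBoost$_\nu$. As in Warmuth, Glocer and Vishwanathan (2008), the edge bound becomes a variable of the optimization problem. We then make two changes. First, we replace the relative entropy by the Bose–Einstein divergence. Its range is about $\ln(N\nu^2)$, but it has little curvature on examples of large weight. Second, we supply the missing curvature by a large quadratic term. We cancel this term half at a time, smoothing with Gaussian noise before each cancellation.

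Smoothing by noise is standard in online learning (Abernethy et al., 2014), and Martínez-Rubio and Guzmán (2026) use averages of perturbed proximal points in a bundle method. Our recursion was suggested by that of Parisi (1980) for spin glasses. A hierarchy of perturbed centers at geometric scales also appears in recent work on chasing nested convex bodies (arXiv:2612.21049).

## 2. Preliminaries

There are $N\ge2$ examples $(\mathbf x_n,y_n)$ with $y_n\in\{\pm1\}$. In iteration $t$ the booster chooses $d^t$ in the probability simplex $\mathcal P_N$ and receives a hypothesis $h^t$ with values in $[-1,1]$. Put $u^t_n=y_nh^t(\mathbf x_n)$. The *edge* of $h^t$ is $\gamma_t=d^t\cdot u^t$. By linear programming duality, the best margin available after $t$ iterations is
$$\rho_t=\max_{\alpha\in\mathcal P_t}\min_n\sum_{q\le t}\alpha_qu^q_n=\min_{d\in\mathcal P_N}\max_{q\le t}\ d\cdot u^q .$$
The *shortfall* is
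$$S_T=\sum_{t=1}^T(\gamma_t-\rho_T),\qquad S_0=0.$$
Thus $S_T/T$ is the average edge minus the margin.

**Assumption on the weak learner:** We make none beyond $u^t\in[-1,1]^N$. The hypothesis may depend arbitrarily on the past and on $d^t$.

We write $|\cdot|$ for the Euclidean norm and $\xi$ for a standard Gaussian vector in $\mathbb R^{N+1}$. The letter $C$ denotes absolute constants, which may change from line to line.

**The divergence.** Fix $\eta\in[N^{-1/2},1]$ and put $a=\eta^2$. Define
$$\psi(x)=x\ln(Nx)-(x+a)\ln\frac{x+a}{1/N+a},\qquad R(d)=\frac1\eta\sum_n\psi(d_n).$$
We have $\psi'(x)=\ln\frac{x(1+Na)}{x+a}$ and $\psi''(x)=\frac{a}{x(x+a)}$. Both $\psi$ and $\psi'$ vanish at $1/N$, so $\psi\ge0$. The convex function $\eta R$ is largest at a vertex of $\mathcal P_N$, where it equals
$$\ln N-(1+a)\ln\frac{N(1+a)}{1+Na}+(N-1)a\ln\Big(1+\frac1{Na}\Big).$$
Hence
$$0\le R(d)\le\frac{\ln(1+Na)+1}{\eta}.\tag{1}$$

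Let $\ell=\ln\frac{1+Na}{2}\ge0$. For $0\le s\le\ell$, the function $sx-\psi(x)$ is maximized at $x_s=ae^s/(1+Na-e^s)\le2e^s/N$. Its maximum is $0$ for $s=0$ and has derivative $x_s$ in $s$. Therefore
$$\psi(x)\ge sx-2e^s/N\qquad(x\ge0,\ 0\le s\le\ell).\tag{2}$$

**The constraints.** We optimize over pairs $w=(d,r)$, where $r$ bounds the edges. Let $v^t=(u^t,-1)$ and $\mathbf e=(0,\dots,0,1)$, and put
$$\mathcal C_0=\mathcal P_N\times[-1,1],\qquad \mathcal C_t=\{w\in\mathcal C_{t-1}:v^t\cdot w\le0\}.$$
The smallest value of $r$ on $\mathcal C_t$ is $\rho_t$.

**The recursion.** Let $j_0=-\lfloor\log_2\eta^{-2}\rfloor$, so that $\eta^2\le2^{j_0}<2\eta^2$. For integers $j$ put
$$K_j=\frac{2^j}{\eta^3},\qquad \chi_j=\eta\min\{2^{-j/2},2^{-j}\}+\frac1{K_j},\qquad \varepsilon_j=\frac{c}{1+j^2},\qquad \sigma_j=\frac{\sqrt{K_j\chi_j}}{\varepsilon_j}.$$
The absolute constant $c$ is fixed after Lemma 2. Given a nonempty compact convex set $\mathcal C\subseteq\mathcal C_0$ and a *depth* $J\ge0$, define for $z\in\mathbb R^{N+1}$
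$$G_J(z)=\max_{w\in\mathcal C}\Big[z\cdot w-R(d)-\tfrac12K_J|w|^2\Big],\tag{3}$$
$$G_{j-1}(z)=\max_{x\in\mathbb R^{N+1}}\Big[\mathbb E\,G_j(z+K_{j-1}x+\sigma_j\xi)-\tfrac12K_{j-1}|x|^2\Big]\qquad(j_0<j\le J).\tag{4}$$
Let $W_j(z)$ be the maximizer in the definition of $G_j(z)$. Throughout, depths $J>0$ are used only with $\eta=N^{-1/2}$.

---

**Algorithm 1** NestedBoost$_\nu$, for $N^{-1/2}\le\nu<1$

1. **Input:** the examples and the accuracy $\nu$.
2. **Initialize:** $\eta=\nu$, and $J_t=0$ for all $t$.
3. **Do for** $t=1,2,\dots$
   - (a) Let $(d^t,r_t)=W_{j_0}(-t\mathbf e)$, computed for the set $\mathcal C_{t-1}$ and depth $J_t$.
   - (b) Call the weak learner with $d^t$, and compute $u^t$, $\gamma_t$ and $\rho_t$.
   - (c) If $S_t\le\nu t$, set $T=t$ and break.
4. **Output:** a convex combination of $h^1,\dots,h^T$ with margin $\rho_T$.

---

**Algorithm 2** NestedBoost$_\infty$, for $0<\nu<1$

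Run Algorithm 1 with $\eta=N^{-1/2}$ and $J_t=\lceil2\log_2t\rceil$. Here $\nu$ enters only in step 3(c).

---

## 3. Termination Guarantees

When either algorithm breaks, its margin satisfies
$$\rho_T\ge\frac1T\sum_{t\le T}\gamma_t-\nu\ge\min_{t\le T}\gamma_t-\nu .$$
In particular, if every edge is at least some unknown $g$, the margin is at least $g-\nu$. This is the guarantee of TotalBoost$_\nu$.

The sets $\mathcal C_t$ are never empty, because $r=1$ is always feasible. The next lemma shows that step 3(a) is well defined and returns a distribution. It rests on the following substitute for Pinsker's inequality: for $v\in[-1,1]^{N+1}$ and $j_0\le i\le J$,
$$R(d)+\tfrac12K_i|w|^2-\frac{(v\cdot w)^2}{2\chi_i}\quad\text{is convex on }\mathcal C_0.\tag{5}$$
By continuity it is enough to check this where all $d_n>0$. The first two terms have a diagonal Hessian. By Cauchy–Schwarz, it suffices that the reciprocals of its diagonal entries sum to at most $\chi_i$. The coordinate $r$ contributes $1/K_i$. If $i>0$, the other coordinates contribute at most $N/K_i=\eta2^{-i}$. If $i\le0$ and $p=d_n/a$, coordinate $n$ contributes
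$$\frac{\eta\,d_n}{2^ip+1/(1+p)}\le\eta\,2^{-i/2}d_n ,$$
since $2^i(1+p)+1/(1+p)-2^i\ge2\cdot2^{i/2}-2^i\ge2^{i/2}$. Summing over $n$ proves (5).

**Lemma 1** *Each $G_j$ is convex and differentiable. The maximizer $W_j(z)$ is unique, lies in $\mathcal C$, and equals $\nabla G_j(z)$. The objective in (4) is $\frac12K_{j-1}$-strongly concave, and $W_{j-1}(z)$ is the unique solution of*
$$x=\mathbb E\,W_j(z+K_{j-1}x+\sigma_j\xi).\tag{6}$$
*Moreover $W_j$ is $1/K_j$-Lipschitz, and $v\cdot W_j$ is $\sqrt{\chi_j/K_j}$-Lipschitz for every $v\in[-1,1]^{N+1}$.*

**Proof** Say that a map $W$ has property $P(A)$ if
$$\Delta^\top A\Delta\le\Delta\cdot(z-z')\quad\text{for all }z,z',\text{ where }\Delta=W(z)-W(z').$$
Along with the lemma, we show by downward induction that $W_j$ has $P(A)$ for
$$A=K_jI\qquad\text{and}\qquad A=(K_j-K_i)I+vv^\top/\chi_i\quad(j_0\le i\le j).$$
The Lipschitz claims follow from this. The first matrix gives $|\Delta|\le|z-z'|/K_j$. The second, with $i=j$, gives $(v\cdot\Delta)^2\le\chi_j|\Delta||z-z'|$.

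For $j=J$, strong concavity in (3) gives a unique maximizer, which is the gradient. For each listed $A$, the function $R(d)+\frac12K_J|w|^2-\frac12w^\top Aw$, restricted to $\mathcal C$, is convex by (5) and the convexity of $R$. It has the subgradient $z-AW_J(z)$ at $W_J(z)$. Monotonicity of subgradients gives $P(A)$.

Assume the claims for $j$, and let $\overline W(y)=\mathbb EW_j(y+\sigma_j\xi)$. The listed matrices are positive semidefinite, so $\overline W$ inherits each $P(A)$ by Jensen's inequality. The objective in (4) has gradient $K_{j-1}(\overline W(z+K_{j-1}x)-x)$, and $x\mapsto\overline W(z+K_{j-1}x)$ is $\frac12$-Lipschitz. This gives the strong concavity and (6). It also shows that $W_{j-1}(z)\in\mathcal C$.

As a maximum of convex functions, $G_{j-1}$ is convex. By Danskin's theorem and (6), its gradient is $W_{j-1}$. Finally, apply $P(A)$ for $\overline W$ at the points $z+K_{j-1}W_{j-1}(z)$ and $z'+K_{j-1}W_{j-1}(z')$. This gives $P(A-K_{j-1}I)$ for $W_{j-1}$. Since $K_j-K_{j-1}=K_{j-1}$, the induction is complete. ■

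## 4. Iteration Bound

It remains to bound the time until the algorithms break. We do so by bounding the shortfall, using $G_{j_0}$ as a potential. At level $J$ the argument is that of Warmuth et al. (2006): a violated constraint forces the optimizer to move, and curvature turns the movement into progress. The new step is to carry this progress through (4) without loss.

**Theorem 1** *There is an absolute constant $C$ such that, for every weak learner and every $T$, the algorithms run without step 3(c) satisfy*
$$S_T\le\frac{\nu+\nu^3}{2}\,T+\frac{\ln(N\nu^2)+C}{\nu}\qquad\text{for NestedBoost}_\nu,\tag{7}$$
$$S_T\le C\sqrt N\qquad\text{for NestedBoost}_\infty.\tag{8}$$
*Consequently NestedBoost$_\nu$ breaks within $\Big\lceil\frac{2(\ln(N\nu^2)+C)}{\nu^2(1-\nu^2)}\Big\rceil$ iterations, and NestedBoost$_\infty$ breaks within $\lceil C\sqrt N/\nu\rceil$ iterations.*

The proof uses three lemmas. The first concerns the Huber function
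$$H(y)=\max_{|\theta|\le1}\big(\theta y-\tfrac12\theta^2\chi\big),\qquad\chi>0.$$
This function is even, convex, nonnegative and 1-Lipschitz, and $H(2y)\le4H(y)$. The point of the lemma is that its error term is a small multiple of $\mathbb EH(Y)$, with no additive part.

**Lemma 2** *There is an absolute constant $C_0$ with the following property. Let $Y:\mathbb R^{N+1}\to\mathbb R$ be $\Lambda$-Lipschitz, where $\Lambda\ge\chi$. Let $0<\varepsilon\le\frac18$, $0\le\lambda\le1$ and $X=Y+\lambda H(Y)$. Then for every vector $\delta$,*
$$\mathbb EX(\xi+\delta)+\frac{\Lambda|\delta|^2}{2\varepsilon}\ \ge\ \mathbb EY(\xi)+(\lambda-C_0\varepsilon)\,\mathbb EH(Y(\xi)).$$

**Proof** Dividing $Y$ and $\chi$ by $\Lambda$, we may assume $\Lambda=1$. The law of $\xi+\delta$ has relative entropy $|\delta|^2/2$ to that of $\xi$. By the Gibbs variational inequality, the left side is therefore at least $-\varepsilon^{-1}\ln\mathbb Ee^{-\varepsilon X}$. From here on all functions are evaluated at $\xi$.

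Let $m$ be a median of $Y$. Put $Z=|Y-m|$ and $U=X-m-\lambda H(m)$, so that $|U|\le2Z$. Apply $\ln x\le x-1$ and $e^x\le1+x+\frac12x^2e^{|x|}$ to $\mathbb Ee^{-\varepsilon U}$. This gives
$$-\varepsilon^{-1}\ln\mathbb Ee^{-\varepsilon X}\ge\mathbb EX-2\varepsilon\,\mathbb E\big[Z^2e^{Z/4}\big].$$
It remains to show that $\mathbb E[Z^2e^{Z/4}]\le C\,\mathbb EH(Y)$.

We use the Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbb E|\nabla F|^2$, valid for Lipschitz $F$, in the manner of Gromov and Milman (1983). For $s\ge m$ let $F=\min\{1,(Y-s)_+/2\}$. Since $\Pr(F>0)\le\frac12$, we have $(\mathbb EF)^2\le\frac12\mathbb EF^2$. Hence
$$\Pr(Y>s+2)\le\mathbb EF^2\le2\operatorname{Var}F\le\tfrac12\Pr(Y>s).$$
The same argument applies to $-Y$, so $\Pr(Z>2k)\le2^{1-k}\Pr(Z>2)$ for $k\ge1$. Because $e^{1/2}<2$,
$$\mathbb E\big[Z^2e^{Z/4}\big]\le e^{1/2}\,\mathbb E[Z^2;Z\le2]+\Pr(Z>2)\sum_{k\ge1}(2k+2)^2e^{(k+1)/2}2^{1-k}\le C\,\mathbb E\min\{Z^2,4\}.$$
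As $\chi\le1$, we have $\min\{Z^2,4\}\le4H(Z)$. Also $H(Z)\le2H(Y)+2H(m)$. Finally $H(m)\le2\,\mathbb EH(Y)$, since $|Y|\ge|m|$ with probability at least $\frac12$. ■

We now fix $c=\min\{\frac18,\frac1{4C_0}\}$. Then $\varepsilon_j\le\frac18$ and $C_0\sum_{j\in\mathbb Z}\varepsilon_j\le1$.

**Lemma 3** *Let $v\in[-1,1]^{N+1}$, and suppose that $\mathcal C'=\{w\in\mathcal C:v\cdot w\le0\}$ is nonempty. Define $G'_j$ and $W'_j$ from $\mathcal C'$ with the same depth $J$. Then for every $z$,*
$$G_{j_0}(z)-G'_{j_0}(z)\ge v\cdot W_{j_0}(z)-\tfrac12\chi_J .$$

**Proof** Take $\chi=\chi_J$ in the definition of $H$, and put
$$D_j=G_j-G'_j,\qquad Y_j=v\cdot W_j-\chi,\qquad \lambda_j=1-C_0\sum_{i=j+1}^J\varepsilon_i\in[0,1].$$
We prove by downward induction that
$$D_j\ge\tfrac12\chi+Y_j+\lambda_jH(Y_j)\quad\text{everywhere}.\tag{9}$$
The lemma is the case $j=j_0$ with the last term dropped.

For $j=J$, let $w=W_J(z)$ and $w'=W'_J(z)$. By (5) and the optimality of $w$ on $\mathcal C$, we have $D_J(z)\ge(v\cdot(w-w'))^2/(2\chi)$. Since $v\cdot w'\le0$, it follows that $D_J(z)\ge s\,v\cdot w-\frac12s^2\chi$ for all $s\ge0$. With $s=1+\theta$, the right side is $\frac12\chi+Y_J+\theta Y_J-\frac12\theta^2\chi$. Maximizing over $|\theta|\le1$ gives (9).

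Assume (9) for $j$. Let $x=W_{j-1}(z)$, $x'=W'_{j-1}(z)$ and $\delta=K_{j-1}(x'-x)/\sigma_j$. By strong concavity, the objective of (4) for $\mathcal C$ is at most $G_{j-1}(z)-\frac14K_{j-1}|x'-x|^2$ at $x'$. Hence
$$D_{j-1}(z)\ge\tfrac14K_{j-1}|x'-x|^2+\mathbb E\,D_j\big(z+K_{j-1}x+\sigma_j(\xi+\delta)\big).$$
With $\Lambda=\chi_j/\varepsilon_j\ge\chi$, the first term equals $\Lambda|\delta|^2/(2\varepsilon_j)$.

Let $Y(\xi)=Y_j(z+K_{j-1}x+\sigma_j\xi)$. By Lemma 1, $Y$ has Lipschitz constant $\sigma_j\sqrt{\chi_j/K_j}=\Lambda$. By (6), $\mathbb EY=Y_{j-1}(z)$. The induction hypothesis and Lemma 2 give
$$D_{j-1}(z)\ge\tfrac12\chi+\mathbb EY+\lambda_{j-1}\mathbb EH(Y).$$
Jensen's inequality now yields (9) for $j-1$. ■

The last lemma bounds the range of the potential.

**Lemma 4**

*(i) For all $z$ and all $w=(d,r)\in\mathcal C$, we have $G_{j_0}(z)\ge z\cdot w-R(d)-2/\eta$.*

*(ii) If $\eta=N^{-1/2}$ and $j\ge1$, raising the depth from $j-1$ to $j$ increases $G_{j_0}(z)$ by at most $4\sqrt N\,2^{-j}/\varepsilon_j^2$.*

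*(iii) At depth $0$, we have $G_{j_0}(0)\le C/\eta$.*

**Proof** (i) Choosing $x=w$ in (4) shows inductively that $G_j(z)\ge z\cdot w-R(d)-\frac12K_j|w|^2$. Now use $|w|^2\le2$ and $K_{j_0}\le2/\eta$.

For the other two parts, define
$$F_j^\tau(z)=\max_{w\in\mathcal C}\big[z\cdot w-\tau R(d)-\tfrac12K_j|w|^2\big],$$
$$\Gamma_j(\theta)=\sup_{x\in\mathcal C_0}\mathbb E\max_{w\in\mathcal C_0}\big[\sigma_j\xi\cdot(w-x)-\tfrac12K_{j-1}|w-x|^2-\theta R(d)\big].$$
With $\kappa=K_{j-1}=K_j/2$ we have the identity
$$\begin{aligned}&(z+\kappa x+\sigma_j\xi)\cdot w-\tau R-\kappa|w|^2-\tfrac\kappa2|x|^2\\&\quad=\big[z\cdot w-(\tau-\theta)R-\tfrac\kappa2|w|^2\big]+\big[\sigma_j\xi\cdot(w-x)-\tfrac\kappa2|w-x|^2-\theta R\big]+\sigma_j\xi\cdot x .\end{aligned}$$
Maximize the two brackets separately and take expectations. Since the maximizer in (4) lies in $\mathcal C_0$, we obtain for every constant $B$
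$$G_j\le F_j^\tau+B\quad\Longrightarrow\quad G_{j-1}\le F_{j-1}^{\tau-\theta}+B+\Gamma_j(\theta).\tag{10}$$

(ii) Apply (10) with $\tau=1$ and $\theta=B=0$. The new $G_{j-1}$ exceeds the old one by at most $\Gamma_j(0)$. The recursion (4) is monotone and commutes with adding constants, so the same holds for $G_{j_0}$. Dropping the constraint on $w$ gives
$$\Gamma_j(0)\le\frac{(N+1)\sigma_j^2}{K_j}=\frac{(N+1)\chi_j}{\varepsilon_j^2}\le\frac{4\sqrt N\,2^{-j}}{\varepsilon_j^2}.$$

(iii) For $j_0<j\le0$ we have $K_j\chi_j=2^{j/2}\eta^{-2}+1\le2^{1+j/2}\eta^{-2}$. Hence $\eta\sigma_j\le2^{1+j/4}/\varepsilon_j$. Put
$$c_1=\Big(\sum_{j\le0}\frac{2^{1+j/4}}{\varepsilon_j}\Big)^{-1}\le1,\qquad\theta_j=c_1\eta\sigma_j,\qquad\mu_j=\frac1{c_1}+\sqrt{2\ln\frac{2^{2-j}}{\varepsilon_j}} .$$
Then $c_1$ is an absolute constant and $\sum_{j_0<j\le0}\theta_j\le1$. We claim that
$$\Gamma_j(\theta_j)\le(\mu_j+8)\sigma_j.\tag{11}$$
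Granting this, iterate (10) from $G_0=F_0^1$. Since $F^\tau_{j_0}(0)\le0$ for $\tau\ge0$,
$$G_{j_0}(0)\le\frac1\eta\sum_{j\le0}(\mu_j+8)\frac{2^{1+j/4}}{\varepsilon_j}\le\frac C\eta .$$

To prove (11), write $\mu=\mu_j$ and $M=K_{j-1}/\sigma_j$. Note that
$$Ma=\frac{2^{j-1}}{\eta\sigma_j}\ge\varepsilon_j2^{j-2}\ge e^{-\mu^2/2}.$$
Divide the expression inside $\Gamma_j(\theta_j)$ by $\sigma_j$. The last coordinate contributes at most $2|\xi_{N+1}|$. Coordinate $n\le N$ contributes
$$\xi_n(d_n-x_n)-\tfrac M2(d_n-x_n)^2-c_1\psi(d_n).\tag{12}$$
Let $q_n=(d_n-x_n)_+\le d_n$, and let $s_n$ be the point of $[0,\ell]$ nearest to $(\xi_n-\mu)/c_1$. By (2), $\psi(d_n)\ge s_nq_n-2e^{s_n}/N$. Also $\xi_n-c_1s_n\le\mu+(\xi_n-\mu-c_1\ell)_+$. So (12) is at most
$$|\xi_n|x_n+(\xi_n-c_1s_n)q_n-\tfrac M2q_n^2+\frac{2e^{s_n}}N\ \le\ |\xi_n|x_n+\mu d_n+\frac{(\xi_n-\mu-c_1\ell)_+^2}{2M}+\frac{2e^{s_n}}N .$$
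The sum of the right side over $n$ does not depend on $d$. Since $\mu c_1\ge1$,
$$\mathbb Ee^{s_n}\le1+e^{1/(2c_1^2)-\mu/c_1}\le2,$$
$$\mathbb E(\xi_n-\mu-c_1\ell)_+^2\le\tfrac12e^{-(\mu+c_1\ell)^2/2}\le\tfrac12e^{-\mu^2/2}e^{-\ell}\le\frac MN .$$
The total expectation is thus at most $2+1+\mu+\frac12+4$, which proves (11). ■

**Proof of Theorem 1** Put $J_0=0$. Let $\Phi_t$ be the value $G_{j_0}(-t\mathbf e)$ for the set $\mathcal C_t$ and depth $J_t$. Fix $t\ge1$, and let $G$ be the function $G_{j_0}$ for the set $\mathcal C_{t-1}$ and depth $J_t$. Let $B_t$ be the sum of the bounds in Lemma 4(ii) over $J_{t-1}<j\le J_t$. Then
$$\begin{aligned}G(-(t-1)\mathbf e)&\le\Phi_{t-1}+B_t,\\ G(-t\mathbf e)&\le G(-(t-1)\mathbf e)-r_t,\\ \Phi_t&\le G(-t\mathbf e)-(\gamma_t-r_t)+\tfrac12\chi_{J_t}.\end{aligned}$$
The first line is Lemma 4(ii). The second follows from convexity, since $\nabla G(-t\mathbf e)=(d^t,r_t)$. The third is Lemma 3 with $v=v^t$. Adding the three lines and summing over $t$ gives
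$$\sum_{t\le T}\gamma_t\le\Phi_0-\Phi_T+\sum_{t\le T}\big(B_t+\tfrac12\chi_{J_t}\big).$$

Lemma 4(iii) gives $\Phi_0\le C/\eta$. The set $\mathcal C_T$ contains a point with $r=\rho_T$. So Lemma 4(i) and (1) give $\Phi_T\ge-T\rho_T-(\ln(1+N\eta^2)+3)/\eta$. As $N\eta^2\ge1$, we conclude that
$$S_T\le\frac{\ln(N\eta^2)+C}{\eta}+\sum_{t\le T}\big(B_t+\tfrac12\chi_{J_t}\big).$$

For NestedBoost$_\nu$ we have $B_t=0$ and $\chi_0=\nu+\nu^3$, which gives (7). For NestedBoost$_\infty$ we have $\sum_tB_t\le4\sqrt N\sum_{j\ge1}2^{-j}\varepsilon_j^{-2}\le C\sqrt N$ and $\chi_{J_t}\le2/t^2$, which gives (8). Solving $S_T\le\nu T$ gives the iteration bounds. ■

Because Theorem 1 holds for every sequence of hypotheses, it covers weak learners that are good only in expectation.

**Corollary 1** *Suppose that, given the past, each edge has expectation at least $g\in[-1,1]$. Run either algorithm without step 3(c), and let $\tau$ be the first $t$ with $\rho_t\ge g-\nu$. Then $\mathbb E\tau$ obeys the iteration bound of Theorem 1, with a larger $C$.*

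**Proof** Let $\tau'=\min\{\tau,n\}$. Then $\sum_{t\le\tau'}\gamma_t\le S_{\tau'-1}+(\tau'-1)(g-\nu)+1$. The left side has expectation at least $g\,\mathbb E\tau'$, so $\nu\,\mathbb E\tau'\le\mathbb ES_{\tau'-1}+3$. Insert (7) or (8), and let $n\to\infty$. ■

At the price of a constant factor, the accuracy need not be known in advance.

**Corollary 2** *There is a booster without parameters such that $S_T\le C\sqrt{m\ln(eN/m)}$ for all $T$, where $m=\min\{T,N\}$.*

**Proof** Restart in blocks of lengths $b=1,2,4,\dots$ while $b\le N$, and afterwards run NestedBoost$_\infty$, always omitting step 3(c). In a block of length $b$, use NestedBoost$_\nu$ with $\nu^2=\ln(eN/b)/b$ if this is less than 1, and arbitrary distributions otherwise. By (7), or by the trivial bound $2b$, every initial part of the block has shortfall $O(\sqrt{b\ln(eN/b)})$. The margin $\rho_T$ is at least the margin of each block, so $S_T$ is at most the sum of the blocks' shortfalls. Summing over $b\le m$ and using (8) for the last run proves the claim. ■

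## 5. Computation and Lower Bounds

We first show how to compute the updates, and then that no booster needs substantially fewer iterations.

### 5.1. Solving the Fixed Point Problems

Problem (3) is a strongly concave program in $N+1$ variables with one linear constraint per past hypothesis. It has the same form as the update of TotalBoost$_\nu$, and we count how many such programs are solved. We combine the contraction (6) with multilevel Monte Carlo (Giles, 2008), in the spirit of multilevel Picard iteration (E et al., 2019).

**Theorem 2** *For every $p\in(0,1)$, both algorithms have a randomized implementation that solves $\mathrm{poly}(N,t,1/p)$ instances of (3) in iteration $t$. With probability at least $1-p$, the bounds (7) and (8) hold for all $T$ with $C$ replaced by $C+1$.*

**Proof** Here "error" means root mean square Euclidean error. We construct estimators $\widehat W_{j,k}(z)$ of $W_j(z)$, for $k\ge0$, with error at most $3\cdot2^{-k}$ for every $z$. They will use at most $A_j8^k$ programs, where $A_j=8^{6(J-j)}$. For $k=0$, return one fixed point $w_0$ of $\mathcal C_0$, a set of diameter less than 3. For $j=J$ and $k\ge1$, solve (3).

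Given the estimators for level $j$, estimate $\mathbb EW_j(y+\sigma_j\xi)$ by
$$w_0+\sum_{l=1}^k\Big(\text{mean of }6^{k-l}\text{ copies of }\widehat W_{j,l}(y+\sigma_j\xi)-\widehat W_{j,l-1}(y+\sigma_j\xi)\Big).\tag{13}$$
All copies are independent, and the two terms within a copy share the same $\xi$. The expectations telescope, so the bias is at most $3\cdot2^{-k}$. The variance is at most $\sum_l81\cdot4^{-l}6^{l-k}\le243\cdot4^{-k}$. Thus (13) has error at most $16\cdot2^{-k}$. Its cost is at most $\sum_l6^{k-l}\cdot2A_j8^l\le8A_j8^k$.

To obtain $\widehat W_{j-1,k}(z)$, start from $w_0$. For $i=1,\dots,k$, apply the $\frac12$-contraction (6) twice, each time using a fresh estimate (13) with index $i+4$. The error $e_i$ after stage $i$ satisfies $e_i\le\frac14e_{i-1}+\frac32\cdot2^{-i}$, so $e_i\le3\cdot2^{-i}$. The cost is at most $\sum_{i\le k}16A_j8^{i+4}\le8^6A_j8^k$, as required.

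In iteration $t$ we have $J_t-j_0\le\log_2(2Nt^2)$, so $A_{j_0}\le(2Nt^2)^{18}$. Take the least $k$ with $3\sqrt N\,2^{-k}\le p/(2t^2)$. Pass to the weak learner the Euclidean projection $\widehat d^t$ onto $\mathcal P_N$ of the estimate of $d^t$. Then $\sum_t\mathbb E\|\widehat d^t-d^t\|_1\le p$. By Markov's inequality, $\sum_t\|\widehat d^t-d^t\|_1\le1$ with probability at least $1-p$.

Theorem 1 applies to the exact points $d^t$ for whichever sequence $u^t$ occurs. On the event above, the actual edges differ from the values $d^t\cdot u^t$ by at most 1 in total. ■

### 5.2. Number of Iterations Needed

The first construction below sharpens the random matrix argument of Klein and Young (1999). The second uses Hadamard matrices, as proposed for boosting by Nie et al. (2013).

**Theorem 3** *The following hold against every booster.*

*(i) There is an absolute constant $C_1$ with this property. If $\nu\le\frac12$ and $L=\ln(N\nu^2)\ge C_1^2$, then some weak learner with $\pm1$-valued hypotheses and nonnegative edges keeps $\rho_t<-\nu$ for all*
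$$t\le\frac{2\,(L-C_1\sqrt L)}{\nu^2(1+\nu^2)} .$$

*(ii) Let $n\le N/2$ be a power of two, and let $\nu\le1/(2\sqrt n)$. Some weak learner keeps $S_t>\nu t$ for all $t<\sqrt n/\nu$. In the setting of Corollary 1, some weak learner forces $\mathbb E\tau\ge\sqrt n/(2\nu)$.*

**Proof** (i) Let $T$ be the integer part of the bound, and assume $T\ge1$. Let $\zeta$ be uniform on $\{\pm1\}^T$. We claim that, whenever $\|\alpha\|_1=1$,
$$\Pr(\alpha\cdot\zeta<-\nu)\ge p:=\tfrac1{24}\exp\big(-\tfrac12T(\nu^2+\nu^4)-5\nu\sqrt T\big).\tag{14}$$
By symmetry we may take $\alpha\ge0$. Let $Q$ be the product measure under which each $\zeta_t$ has mean $-\nu$, and put $X=\alpha\cdot\zeta+\nu$.

Under $Q$, each $\zeta_t+\nu$ is centered, is bounded by $\frac32$, and has variance at least $\frac34$. Its fourth moment is therefore at most three times its squared variance, and so $\mathbb E_QX^4\le3(\mathbb E_QX^2)^2$. Hölder's inequality gives $(\mathbb E_Q|X|)^2\ge\frac13\mathbb E_QX^2$. Since $X$ is centered, Cauchy–Schwarz then gives $Q(X<0)\ge\frac1{12}$.

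The log-likelihood ratio of $Q$ to the uniform measure is $\sum_t\ln(1-\nu\zeta_t)$. Under $Q$ it has mean at most $\frac12T(\nu^2+\nu^4)$ and variance $T(1-\nu^2)\operatorname{artanh}^2\nu\le T\nu^2$. By Chebyshev's inequality, it exceeds its mean by $5\nu\sqrt T$ with probability at most $\frac1{25}$. As $\frac1{12}-\frac1{25}\ge\frac1{24}$, (14) follows.

We now use the $\epsilon$-net theorem (Haussler & Welzl, 1987; Blumer et al., 1989). For any distribution on $\mathbb R^T$ and $p\le\frac12$, some set of at most $C(T/p)\ln(1/p)$ points of its support meets every open halfspace of probability at least $p$. Here $T\le2L/\nu^2$ and $\ln(1/p)\le L-(C_1-12)\sqrt L$. So the net has at most $2CL^2e^{-(C_1-12)\sqrt L}N$ points, which is at most $N$ if $C_1$ is large enough.

Use these points, with repetitions, as the rows of an $N\times T$ matrix. In iteration $t$ the weak learner returns column $t$ or its negative, whichever has nonnegative edge. Every convex combination of the answers corresponds to some $\alpha$ with $\|\alpha\|_1=1$. By (14), some example then has margin below $-\nu$.

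(ii) Let $b_1,\dots,b_n\in\{\pm1\}^n$ be orthogonal. For $t\le n$ return $u^t=s_t(b_t,-b_t,0,\dots,0)$, with the sign $s_t$ chosen so that $\gamma_t\ge0$. For $t>n$ return the constant vector with entries $-1/\sqrt n$.

The vector $x=-n^{-3/2}\sum_{t\le n}s_tb_t$ has $\|x\|_1\le\sqrt n\,|x|=1$. Form a distribution from $(x_+,x_-,0,\dots,0)$ by splitting the missing mass equally between coordinates $1$ and $n+1$. Every hypothesis returned has edge exactly $-1/\sqrt n$ on this distribution. Hence $\rho_t\le-1/\sqrt n$ and $S_t\ge\min\{t,n\}/\sqrt n$ for all $t$. This proves the first claim.

For the second claim, toss a coin with success probability $2\nu\sqrt n$ in each iteration. On success return the next signed Hadamard vector, or $0$ if none is left. On failure return the constant vector. The expected edge is at least $g=2\nu-1/\sqrt n$. The margin is at most $g-2\nu$ before success number $n+1$, whose expected time exceeds $\sqrt n/(2\nu)$. ■

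Part (i) matches the first iteration bound of Theorem 1 up to a factor $1+o(1)$ as $\nu\to0$ and $N\nu^2\to\infty$. When $N\nu^2$ is bounded, apply part (ii) with the largest power of two $n\le\min\{N/2,1/(4\nu^2)\}$. Together with Theorem 1, this shows that for all $N\ge2$ and $\nu\le\frac12$, the number of iterations needed to come within $\nu$ of the average edge is
$$\Theta\Big(\frac{\ln(1+N\nu^2)}{\nu^2}\Big)\ \text{ if }\nu\ge N^{-1/2},\qquad\qquad\Theta\Big(\frac{\sqrt N}{\nu}\Big)\ \text{ if }\nu\le N^{-1/2}.$$

## 6. Conclusion

Keeping the constraints of all past hypotheses allows a better iteration bound than $2\ln N/\nu^2$, even when the target is the average edge. For $\nu=N^{-\beta}$ with $0<\beta<\frac12$, the bound shrinks asymptotically by the factor $1-2\beta$. At $\nu=N^{-1/2}$ it falls from $2N\ln N$ to $O(N)$. Below that accuracy, the dependence on $1/\nu$ is linear rather than quadratic. For fixed $\nu$ and $N\to\infty$ we gain nothing, and Theorem 3(i) shows that the earlier bound is then tight up to a factor $1+\nu^2+o(1)$.

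Our results concern new algorithms, and give no better bound for TotalBoost$_\nu$ itself. The constant $C$ and the degree of the polynomial in Theorem 2 are large, and we report no experiments. It remains open whether one convex program per iteration is enough to achieve the same bounds.

## References

Abernethy, J., Lee, C., Sinha, A., & Tewari, A. (2014). Online linear optimization via smoothing. *COLT*.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, *36*, 929–965.

Bullins, B., Guzmán, C., Martínez-Rubio, D., & Molina, M. (2026). The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687.

*Chasing nested convex bodies optimally* (2026). arXiv:2612.21049.

E, W., Hutzenthaler, M., Jentzen, A., & Kruse, T. (2019). On multilevel Picard numerical approximations for high-dimensional nonlinear parabolic partial differential equations and high-dimensional nonlinear backward stochastic differential equations. *J. Sci. Comput.*, *79*.

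Freund, Y., & Schapire, R. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, *55*, 119–139.

Giles, M. (2008). Multilevel Monte Carlo path simulation. *Operations Research*, *56*, 607–617.

Gromov, M., & Milman, V. (1983). A topological application of the isoperimetric inequality. *Amer. J. Math.*, *105*, 843–854.

Grønlund, A., Larsen, K. G., & Mathiasen, A. (2019). Optimal minimal margin maximization with boosting. *ICML*. arXiv:1901.10789.

Gupta, A., Guruganesh, G., Lin, H., Mirrokni, V., Paes Leme, R., & Woodruff, D. P. (2026). Optimal and efficient online inverse optimization. arXiv:2610.08735.

Haussler, D., & Welzl, E. (1987). ε-nets and simplex range queries. *Discrete Comput. Geom.*, *2*, 127–151.

Klein, P., & Young, N. (1999). On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *IPCO*.

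Martínez-Rubio, D., & Guzmán, C. (2026). Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701.

Nemirovski, A., & Yudin, D. (1983). *Problem complexity and method efficiency in optimization.* Wiley.

Nie, J., Warmuth, M. K., Vishwanathan, S. V. N., & Zhang, X. (2013). Open problem: Lower bounds for boosting with Hadamard matrices. *COLT* (pp. 1076–1079).

Parisi, G. (1980). A sequence of approximated solutions to the S-K model for spin glasses. *J. Phys. A*, *13*, L115.

Rätsch, G., & Warmuth, M. K. (2005). Efficient margin maximizing with boosting. *J. Mach. Learn. Res.*, *6*, 2131–2152.

Sakaue, S. (2026). Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978.

Warmuth, M. K., Glocer, K., & Vishwanathan, S. V. N. (2008). Entropy regularized LPBoost. *ALT*.

Warmuth, M. K., Liao, J., & Rätsch, G. (2006). Totally corrective boosting algorithms that maximize the margin. *ICML*.
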